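# STRONG CONVERGENCE FOR ALMOST EVERY ANCHOR OF VISCOSITY EXTRAGRADIENT METHODS WITH A CLASS OF NONCONVEX SELECTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thong et al. proved that two inertial subgradient extragradient methods for pseudomonotone variational inequalities converge strongly when the viscosity mapping $g$ is a contraction. We keep their methods, slightly weaken their hypotheses on the variational inequality, and require neither contractivity of $g$ nor monotonicity of $I-g$. If $g$ is bounded on bounded sets and $I-g$ is of class $(S)_+$, then bounded iterates are relatively compact and cluster only at solutions. The theorems for contractions follow from this. Suppose also that $I-g$ is a subgradient field of a function which is locally a strictly convex function minus a convex function of finitely many variables. Then, for almost every vector $b$, every bounded sequence generated with $g+b$ converges strongly to a solution that is stationary for the selection problem. In finite dimensions every difference of convex functions is admissible. No error bound is needed. For self-adjoint linear $g$ and bounded feasible sets, convergence for almost every $b$ holds on all admissible problems exactly when the essential spectrum of $g$ lies below $1$.

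2020 *Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C26.

*Key words and phrases.* Subgradient extragradient method, viscosity method, pseudomonotone mapping, class $(S)_+$, difference of convex functions, prevalence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$. We study the *variational inequality* of finding $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C, \tag{1.1}$$

and we write $S$ for its solution set.

Korpelevich's extragradient method [15] solves (1.1) with two projections onto $C$ per step. Censor, Gibali and Reich [7] showed that the second can be taken onto a half-space, and Kraikaew and Saejung [16] obtained norm convergence by adding a Halpern term. Thong, Dong, Li, Thang, Nghia and Van [25] combined the half-space step with inertia and with Moudafi's viscosity term [19]:

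$$\begin{aligned}\vartheta_n&=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(\vartheta_n-\lambda_nA\vartheta_n),\\ x_{n+1}&=\beta_ng(x_n)+(1-\beta_n)P_{T_n}(\vartheta_n-\lambda_nAy_n),\end{aligned}\tag{1.2}$$

where $T_n$ is a half-space containing $C$. They assume that $S\ne\emptyset$, that $A$ is pseudomonotone and either Lipschitz or uniformly continuous on bounded sets, and that

$$\{v_n\}\subset C,\ v_n\rightharpoonup v\quad\Longrightarrow\quad\|Av\|\le\liminf_{n\to\infty}\|Av_n\|. \tag{1.3}$$

For a *contraction* $g$ and suitable parameters, they prove that $x_n\to u^*=P_Sg(u^*)$ [25, Theorems 3.5 and 3.10].

The mapping $g$ decides which solution is found. If $g=I-\nabla h$, the equation $u^*=P_Sg(u^*)$ says that $u^*$ is stationary for $h$ on $S$. Contractivity forces the *selection function* $h$ to be smooth and strongly convex.

This restriction has been relaxed for related schemes. Suzuki [24] allows Meir–Keeler contractions, while Yamada [27] and Maingé [18] use a strongly monotone operator in place of $I-g$. Xu [26] treats nonexpansive $g$ by means of a further regularization and an error bound. For convex bilevel programs in finite dimensions, the distance of the iterates to the optimal set tends to zero [6, 17, 23]. In Hilbert spaces, Boţ, Chenchene and Hulett [4] obtain weak convergence for convex $h$ under a condition of Attouch–Czarnecki type. Balhag et al. [1] use the class $(S)_+$ to pass from weak to strong convergence in monotone bilevel problems.

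All these results rely on monotonicity at the upper level. For smooth nonconvex $h$ and a monotone problem in finite dimensions, Samadi and Yousefian [22] bound the cost of reaching approximate stationarity with a double-loop method. This leaves the following question.

**Question:** *Does the unmodified scheme (1.2) converge in norm for nonconvex, nonsmooth selection functions, with no error bound and no regularity of $S$?*

We answer it under the hypotheses of [25] on (1.1), with (1.3) slightly weakened.

1. If $g$ is bounded on bounded sets and $I-g$ is of class $(S)_+$, bounded iterates are relatively compact and cluster only in $S$ (Theorem 3.5). No continuity or monotonicity of $I-g$ is used. Both theorems of [25] follow (Corollary 3.6).
2. Suppose in addition that $I-g$ comes from a function which is locally a strictly convex function minus a convex function of finitely many variables. Replace $g$ by $g+b$. For almost every *anchor* $b$, every bounded sequence of iterates converges strongly to a stationary point (Theorem 3.10). If $g$ has linear growth, boundedness is automatic when $C$ is bounded or a coercivity condition holds (Lemma 3.4).
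3. For self-adjoint linear $g$, bounded $C$ and almost every anchor, the requirement $\|g\|<1$ can be replaced by $\max\sigma_{\rm ess}(g)<1$, and this condition is necessary for convergence on all such problems (Theorem 3.13).

To our knowledge, norm convergence of the whole sequence with a nonconvex selection function was not known for methods of this kind.

The main new step is Theorem 3.5, whose use of a backward time window recalls the energy method for attractors [2]. Two other ingredients are borrowed. The passage to limiting curves and the level-crossing argument come from stochastic approximation [3, 9]. The generic finiteness of critical points of a difference of convex functions rests on the covering method of Ewald, Larman and Rogers [12], as developed in [13, 20]. For generic linear perturbations in semialgebraic optimization, see [11].

Section 2 collects the tools, Section 3 contains the convergence analysis, and Section 4 gives examples.

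## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $B(v,\delta)$ for an open ball. Let $K$ be nonempty, closed and convex, with normal cone $N_K(v)=\{\nu:\langle\nu,p-v\rangle\le0\ \forall p\in K\}$. For $x\in H$ and $v,p\in K$,

$$v=P_Kx\iff x-v\in N_K(v),\qquad \|x-p\|^2\ge\|x-P_Kx\|^2+\|P_Kx-p\|^2. \tag{2.1}$$

**Definition 2.1.** A mapping $T:H\to H$ is

1. *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;
2. *of class $(S)_+$* (see [5]) if $v_n\rightharpoonup v$ and $\limsup_n\langle Tv_n,v_n-v\rangle\le0$ imply $v_n\to v$;
3. *compact* if it maps bounded sets to relatively compact sets.

Strongly monotone mappings are of class $(S)_+$, and so is every mapping in finite dimensions. Adding a compact mapping $T$ preserves the class, because $\langle Tv_n,v_n-v\rangle\to0$ when $v_n\rightharpoonup v$.

**Lemma 2.2** ([8]). *If $A$ is continuous and pseudomonotone, then $S=\{p\in C:\langle Ax,x-p\rangle\ge0\ \forall x\in C\}$. In particular, $S$ is closed and convex.*

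**Lemma 2.3** ([10]). *If $x\in H$ and $\lambda'\ge\lambda>0$, then*
$$\|x-P_C(x-\lambda'Ax)\|\le(\lambda'/\lambda)\|x-P_C(x-\lambda Ax)\|.$$

We use the following facts about a continuous convex function $f$ on an open convex set [21]. It is locally Lipschitz. Each $\partial f(x)$ is nonempty, convex and weakly compact. The support function of $\partial f(x)$ is the directional derivative $f'(x;\cdot)$, and $f'(x;d)$ is upper semicontinuous in $x$.

**Definition 2.4.** A subset of $H$ is *negligible* if it is covered by countably many Borel sets $N_j$ with the following property: for some finite-dimensional subspace $E_j\ne\{0\}$, every translate of $E_j$ meets $N_j$ in a Lebesgue null set. *Almost every* means outside a negligible set.

In finite dimensions the negligible sets are the Lebesgue null sets. In general they are shy in the sense of [14], so their complements are prevalent, and in particular dense.

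The next lemma is known in substance [12, 13, 20]. We include a short proof of the form we need, using the Macbeath-region technique of [12].

**Lemma 2.5.** *Let $E$ be a Euclidean space of dimension $d\ge1$, let $f_1,f_2:E\to(-\infty,+\infty]$ be proper and convex, and let $\rho>0$. For almost every $e\in E$, only finitely many $y$ admit a representation*
$$e=u-w,\qquad u\in\partial f_1(y),\quad w\in\partial f_2(y),\quad \|y\|,\|u\|,\|w\|\le\rho.$$

*Proof.* After adding $\frac12\|\cdot\|^2$ to both functions and doubling $\rho$, we may assume that they are $1$-strongly convex. Call $(y,u,w)$ a *triple* if it satisfies the stated inclusions and bounds. We may assume that a triple exists. Then the conjugate $\psi=(f_1+f_2)^*$ is a finite convex function.

For a triple, put $\xi=u+w$ and

$$\begin{aligned}D(a)&=\psi(\xi+a)-\psi(\xi)-\langle y,a\rangle\\&=\sup_z\{\langle\xi+a,z-y\rangle-(f_1+f_2)(z)+(f_1+f_2)(y)\}.\end{aligned} \tag{2.2}$$

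The function $D$ is convex and $0\le D(a)\le\|a\|^2/4$. Fix $\varepsilon>0$ and let

$$Q(\xi)=\{a:\ \|a\|\le2\rho,\ \ \psi(\xi+a)+\psi(\xi-a)-2\psi(\xi)\le\varepsilon\}.$$

This compact set contains the ball about $0$ of radius $\min\{2\rho,\sqrt\varepsilon\}$. Let $(y',u',w')$ be another triple, with $\xi'=u'+w'$.

**Claim 1.** *If $\xi+\frac13Q(\xi)$ meets $\xi'+\frac13Q(\xi')$, then $\xi'-\xi\in Q(\xi)$.*

Write $\xi+a/3=\xi'+a'/3$ with $a\in Q(\xi)$ and $a'\in Q(\xi')$. Then $\|\xi'-\xi\|\le2\rho$ and

$$2\xi-\xi'=\tfrac12(\xi'+a')+\tfrac12(\xi-a),\qquad 2\xi'-\xi=\tfrac12(\xi+a)+\tfrac12(\xi'-a').$$

By convexity, $\psi(2\xi-\xi')+\psi(2\xi'-\xi)\le\psi(\xi)+\psi(\xi')+\varepsilon$. Since $\psi(2\xi'-\xi)\ge2\psi(\xi')-\psi(\xi)$, we obtain $\psi(2\xi-\xi')+\psi(\xi')-2\psi(\xi)\le\varepsilon$.

**Claim 2.** *If $a:=\xi'-\xi\in Q(\xi)$, then $\|y'-y\|^2\le\varepsilon$ and $u'-w'\in u-w+3Q(\xi)$.*

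Set
$$D_1=f_1(y)-f_1(y')-\langle u',y-y'\rangle,\qquad D_2=f_2(y)-f_2(y')-\langle w',y-y'\rangle.$$
The supremum defining $D(a)$ is attained at $y'$, so $\|y-y'\|^2\le D_1+D_2=D(a)\le\varepsilon$. Formula (2.2) and the subgradient inequalities also give $D(u'-u)\le D_1$ and $D(w'-w)\le D_2$.

The vector $\chi=\frac13[(u'-w')-(u-w)]$ has norm at most $2\rho$, and

$$\chi=\tfrac23(u'-u)+\tfrac13(-a),\qquad-\chi=\tfrac23(w'-w)+\tfrac13(-a).$$

Hence $D(\chi)+D(-\chi)\le\frac23(D(a)+D(-a))\le\varepsilon$, that is, $\chi\in Q(\xi)$.

To finish, take a maximal family of triples $(y_i,u_i,w_i)$ for which the sets $\xi_i+\frac13Q(\xi_i)$ are disjoint. These sets lie in $B(0,3\rho)$ and have volumes bounded below, so the family is finite. Let $N_\varepsilon(e)$ count the indices with $e\in u_i-w_i+3Q(\xi_i)$. Then

$$\int_EN_\varepsilon(e)\,de\le9^d\operatorname{vol}B(0,3\rho).$$

By maximality and the two claims, the points $y$ associated with $e$ are covered by $N_\varepsilon(e)$ closed balls of radius $\sqrt\varepsilon$. Their number is therefore at most $\liminf_jN_{1/j}(e)$, which is finite almost everywhere by Fatou's lemma. □

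## 3. Main results

We work under the following conditions.

**Condition 1.** The set $C$ is closed and convex, and $S\neq\emptyset$.

**Condition 2.** The mapping $A$ is pseudomonotone on $H$. It is $L$-Lipschitz when Algorithm 1 is used, and uniformly continuous on bounded sets when Algorithm 2 is used.

**Condition 3.** If $\{v_n\}\subset C$, $v_n\rightharpoonup v$ and $Av_n\to0$, then $v\in S$.

**Condition 4.** The parameters $\beta_n\in(0,1)$ and $\tau_n>0$ satisfy $\beta_n\to0$, $\sum_n\beta_n=\infty$ and $\tau_n/\beta_n\to0$.

**Condition 5.** The mapping $g:H\to H$ is bounded on bounded sets, and $I-g$ is of class $(S)_+$.

Condition 3 follows from (1.3). Given Condition 2, it is automatic if $A$ is monotone or $\dim H<\infty$.

The algorithms are those of [25], with the viscosity mapping written as $g+b$, where $b\in H$.

**Algorithm 1.** Fix $x_0,x_1\in H$, $\alpha,\lambda_1>0$, $\mu\in(0,1)$ and a summable sequence $\eta_n\ge0$. Let $\alpha_n=\min\{\alpha,\tau_n/\|x_n-x_{n-1}\|\}$, with $\alpha_n=\alpha$ if $x_n=x_{n-1}$. Compute

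$$\begin{aligned}\vartheta_n&=x_n+\alpha_n(x_n-x_{n-1}),& y_n&=P_C(\vartheta_n-\lambda_nA\vartheta_n),\\ z_n&=P_{T_n}(\vartheta_n-\lambda_nAy_n),& x_{n+1}&=\beta_n(g(x_n)+b)+(1-\beta_n)z_n,\end{aligned}\tag{3.1}$$

where $T_n=\{z:\langle\vartheta_n-\lambda_nA\vartheta_n-y_n,z-y_n\rangle\le0\}$. Put

$$r_n=\big(\|\vartheta_n-y_n\|^2+\|z_n-y_n\|^2\big)^{1/2},\qquad \pi_n=2\langle A\vartheta_n-Ay_n,z_n-y_n\rangle.$$

Set $\lambda_{n+1}=\min\{\mu r_n^2/\pi_n,\lambda_n+\eta_n\}$ if $\pi_n>0$, and $\lambda_{n+1}=\lambda_n+\eta_n$ otherwise.

**Algorithm 2.** Fix $\gamma>0$ and $l\in(0,1)$. Proceed as above, but let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(\vartheta_n-\lambda A\vartheta_n)$ satisfies $\lambda\|A\vartheta_n-Ay\|\le\mu\|\vartheta_n-y\|$.

**Remark 3.1.** Under Conditions 1 and 2, the step sizes of Algorithm 1 converge to a positive number, and the line search of Algorithm 2 terminates [25, Lemmas 3.2 and 3.7]. Neither fact involves $g$.

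A *run* is a sequence $\{x_n\}$ generated by either algorithm. We write

$$Fx=x-g(x)-b,\qquad t_n=\sum_{j<n}\beta_j.$$

Note that $\|\vartheta_n-x_n\|\le\tau_n$, and that $F$ is of class $(S)_+$ under Condition 5.

**Lemma 3.2.** *Under Conditions 1, 2 and 4, each run admits $\sigma>0$, $n_0\in\mathbb N$ and $\varepsilon_n\to0$ such that, for all $n\ge n_0$ and $p\in S$,*

$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-\sigma r_n^2-2\beta_n\langle Fx_n,x_n-p\rangle\\&+\beta_n\varepsilon_n\big(1+\|x_n-p\|+\|Fx_n\|\big)^2.\end{aligned} \tag{3.2}$$

*Proof.* We have $p\in C\subset T_n$, $\langle Ay_n,p-y_n\rangle\le0$ and $z_n\in T_n$. Using these facts in turn, as in [25, Lemma 3.3], we get

$$\begin{aligned}\|z_n-p\|^2&\le\|\vartheta_n-p\|^2-\|\vartheta_n-z_n\|^2+2\lambda_n\langle Ay_n,p-z_n\rangle\\&\le\|\vartheta_n-p\|^2-r_n^2+2\langle\vartheta_n-\lambda_nAy_n-y_n,z_n-y_n\rangle\\&\le\|\vartheta_n-p\|^2-r_n^2+\lambda_n\pi_n.\end{aligned}$$

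The last term is at most $\mu(\lambda_n/\lambda_{n+1})r_n^2$ in Algorithm 1, and at most $\mu r_n^2$ in Algorithm 2. Put $c=(1-\mu)/2$. For large $n$, independently of $p$, we then have $\tau_n\le1$ and $\|z_n-p\|^2\le\|\vartheta_n-p\|^2-cr_n^2$.

Let $N=1+\|x_n-p\|+\|Fx_n\|$. It follows that

$$\|z_n-p\|^2\le\|x_n-p\|^2+2\tau_nN-cr_n^2,\qquad\|Fx_n\|+\|z_n-p\|\le N.$$

Write $x_{n+1}=z_n-\beta_nd_n$ with $d_n=Fx_n+z_n-x_n$. Then $\|d_n\|\le2N$. Since $\|z_n-x_n\|\le\sqrt2\,r_n+\tau_n$, we also have

$$\langle d_n,z_n-p\rangle\ge\langle Fx_n,x_n-p\rangle-N(\sqrt2\,r_n+\tau_n).$$

Expand $\|z_n-p-\beta_nd_n\|^2$ and use $2\sqrt2\,\beta_nNr_n\le\frac c2r_n^2+\frac4c\beta_n^2N^2$. This gives (3.2) with $\sigma=c/2$ and $\varepsilon_n=4\tau_n/\beta_n+(4+4/c)\beta_n$. □

The next lemma adapts [25, Lemmas 3.4 and 3.9] to Condition 3.

**Lemma 3.3.** *Assume Conditions 1–4. If $x_n\rightharpoonup v$ and $r_n\to0$ along a subsequence, then $v\in S$.*

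*Proof.* All limits are taken along the subsequence. Let $\lambda_n'=\lambda_n/l$ if Algorithm 2 is used and $\lambda_n<\gamma$, and let $\lambda_n'=\lambda_n$ otherwise. Put $y_n'=P_C(\vartheta_n-\lambda_n'A\vartheta_n)$. By Lemma 2.3, $\vartheta_n-y_n'\to0$. Hence $y_n'\rightharpoonup v\in C$ and $A\vartheta_n-Ay_n'\to0$.

Moreover, $(\vartheta_n-y_n')/\lambda_n'\to0$. Indeed, in the first case $\lambda_n'$ fails the line search test, and in the second it is bounded away from zero. By (2.1), for every $x\in C$,

$$\langle Ay_n',x-y_n'\rangle\ge\Big\langle\frac{\vartheta_n-y_n'}{\lambda_n'}+Ay_n'-A\vartheta_n,\,x-y_n'\Big\rangle\to0. \tag{3.3}$$

Suppose that $v\notin S$. Lemma 2.2 gives $x\in C$ with $\langle Ax,v-x\rangle>0$. Since $A$ is continuous and $\{y_n'\}$ is bounded, there is $\delta>0$ such that $\langle Ax',y_n'-x'\rangle>0$ for all $x'\in B(x,\delta)$ and all large $n$. Pseudomonotonicity yields $\langle Ay_n',y_n'-x'\rangle\ge0$ for these $x'$, so

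$$\delta\|Ay_n'\|\le\langle Ay_n',y_n'-x\rangle.$$

By (3.3), $Ay_n'\to0$. Condition 3 now gives $v\in S$, a contradiction. □

**Lemma 3.4.** *Assume Conditions 1, 2 and 4, and let $\sup_x\|g(x)\|/(1+\|x\|)<\infty$. If $C$ is bounded, or if*
$$\limsup_{\|x\|\to\infty}\frac{\langle g(x),x\rangle}{\|x\|^2}<1,$$
*then every run is bounded, for every $b$.*

*Proof.* Fix $p\in S$ and put $a_n=\|x_n-p\|^2$. We claim that there are $\delta,K>0$ such that, for large $n$,

$$\sigma r_n^2/\beta_n+2\langle Fx_n,x_n-p\rangle\ge2\delta a_n-K.$$

Under the second hypothesis, the inner product term alone has such a lower bound. If $C$ is bounded, then $\sqrt{a_n}\le r_n+1+\operatorname{diam}C$ and $|\langle Fx_n,x_n-p\rangle|=O(1+a_n)$, so the claim follows from $\sigma/\beta_n\to\infty$.

The last term of (3.2) is $o(\beta_n)(1+a_n)$. Thus, for large $n$,
$$a_{n+1}\le(1-\delta\beta_n)a_n+(K+1)\beta_n\le\max\{a_n,(K+1)/\delta\}.\qquad\square$$

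We come to the first main result.

**Theorem 3.5.** *Assume Conditions 1–5 and let $b\in H$. Every bounded run is relatively compact in the norm topology, and all its cluster points belong to $S$.*

*Proof.* Let $B$ be a closed ball containing the run, taken in the closed linear span of the run. In the weak topology, $B$ is compact and metrizable. Let $\Lambda\subset B\times\mathbb R$ be the compact set of subsequential limits of the pairs $(x_n,\|x_n\|^2)$, where $B$ carries this topology.

If the pairs tend to $\omega=(v,s)$ along a subsequence, then along it

$$\|x_n-p\|^2\to\Phi_\omega(p):=s-2\langle v,p\rangle+\|p\|^2=s-\|v\|^2+\|v-p\|^2.$$

Define $R(\omega)=\min_{p\in S}\Phi_\omega(p)=\Phi_\omega(P_Sv)\ge0$. By (2.1),

$$\Phi_\omega(p)\ge R(\omega)+\|p-P_Sv\|^2\quad\forall p\in S. \tag{3.4}$$

As an infimum of continuous functions, $R$ is upper semicontinuous. It therefore attains its maximum $R^*$ at some $\omega^*=(v^*,s^*)\in\Lambda$. Let $\{n_k\}$ be indices along which the pairs tend to $\omega^*$, and put $q=P_Sv^*$. It suffices to prove that $R^*=0$, because then every subsequence has a further subsequence converging in norm to a point of $S$.

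Let $M=\sup_n\|Fx_n\|$ and

$$\Delta_n(p)=\sigma r_n^2/\beta_n+2\langle Fx_n,x_n-p\rangle.$$

By Lemma 3.2 there is $K>0$ such that, uniformly for $p\in P_S(B)$,

$$\begin{gathered}\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\beta_n\Delta_n(p)+o(\beta_n),\\ \Delta_n(p)\ge\sigma r_n^2/\beta_n-K.\end{gathered} \tag{3.5}$$

Fix $\delta>0$. For large $k$, let $m_k$ be the largest index with $t_{n_k}-t_{m_k}\ge\delta$. Then $m_k\to\infty$ and $t_{n_k}-t_{m_k}\to\delta$. Let $j_k$ minimize $\Delta_j(q)$ over $m_k\le j<n_k$. Passing to a subsequence, we may assume that the pairs indexed by $m_k$ tend to $\omega'=(v',s')$, and that those indexed by $j_k$ tend to $\omega_\delta=(v_\delta,s_\delta)$.

**Claim 1.** *We have $\limsup_k\Delta_{j_k}(q)\le M^2\delta$ and $v_\delta\in S$.*

Take $p=P_Sv'$. For $m_k\le j<n_k$ we have $\Delta_j(p)\ge\Delta_{j_k}(q)-2M\|p-q\|$. Summing (3.5) gives

$$(t_{n_k}-t_{m_k})\big(\Delta_{j_k}(q)-2M\|p-q\|\big)\le\|x_{m_k}-p\|^2-\|x_{n_k}-p\|^2+o(1).$$

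The right side tends to $R(\omega')-\Phi_{\omega^*}(p)$. By (3.4) and the maximality of $R^*$, this is at most $-\|p-q\|^2$. Hence

$$\limsup_k\Delta_{j_k}(q)\le2M\|p-q\|-\|p-q\|^2/\delta\le M^2\delta.$$

The second inequality in (3.5) now gives $r_{j_k}\to0$, so $v_\delta\in S$ by Lemma 3.3.

**Claim 2.** *We have $\|v_\delta-q\|^2\le K\delta$ and $\lim_k\|x_{j_k}-q\|^2\ge R^*-K\delta$.*

Sum (3.5) from $j_k$ to $n_k-1$ with $p=v_\delta$. Together with (3.4), this gives

$$R^*+\|v_\delta-q\|^2\le\Phi_{\omega^*}(v_\delta)\le\Phi_{\omega_\delta}(v_\delta)+K\delta=R(\omega_\delta)+K\delta.$$

Both assertions follow, since $R(\omega_\delta)\le R^*$ and $R(\omega_\delta)\le\Phi_{\omega_\delta}(q)$.

**Claim 3.** *We have $R^*=0$.*

Apply Claims 1 and 2 with $\delta=1/i$, $i\in\mathbb N$. Then $v_{1/i}\to q$. Since $B$ is weakly metrizable, we can pick one sufficiently late index $\ell_i$ from the $i$-th sequence $\{j_k\}$ so that

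$$x_{\ell_i}\rightharpoonup q,\qquad\limsup_i\Delta_{\ell_i}(q)\le0,\qquad\liminf_i\|x_{\ell_i}-q\|^2\ge R^*.$$

The middle inequality implies $\limsup_i\langle Fx_{\ell_i},x_{\ell_i}-q\rangle\le0$. As $F$ is of class $(S)_+$, we get $x_{\ell_i}\to q$. Hence $R^*=0$. □

**Corollary 3.6.** *Assume Conditions 1–5. Let $g$ be continuous at each point of $S$, and suppose that some $u^*\in S$ satisfies*

$$\langle Fv,v-u^*\rangle>0\quad\forall v\in S\setminus\{u^*\}. \tag{3.6}$$

*Then $u^*=P_S(g(u^*)+b)$, and every bounded run converges strongly to $u^*$. This contains Theorems 3.5 and 3.10 of [25].*

*Proof.* Take $v=u^*+t(p-u^*)$ in (3.6), with $p\in S\setminus\{u^*\}$, and let $t\downarrow0$. This gives the fixed point equation.

Let $a_n=\|x_n-u^*\|^2$ and $\varepsilon>0$. By Theorem 3.5, continuity and (3.6), there is $\delta>0$ such that $\langle Fx_n,x_n-u^*\rangle\ge\delta$ for all large $n$ with $a_n\ge\varepsilon$. For large $n$, (3.2) therefore gives $a_{n+1}\le a_n-\delta\beta_n$ if $a_n\ge\varepsilon$, and $a_{n+1}\le a_n+O(\beta_n)$ in any case. By Condition 4, $\limsup_na_n\le\varepsilon$.

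If $g$ is a contraction, then $F$ is strongly monotone. Hence Condition 5 holds, and the fixed point of the contraction $P_S(g+b)$ satisfies (3.6). All runs are bounded by Lemma 3.4. □

We now turn to selection problems that may have many stationary points.

**Condition 6.** There are a function $h:H\to\mathbb R$ and a countable cover of $H$ by sets $U$, each an open ball or $H$ itself, such that on each $U$

$$h(x)=f_1(x)-f_2(P_Ex),\qquad x-g(x)\in\partial f_1(x)-\partial f_2(P_Ex).$$

Here $f_1:U\to\mathbb R$ is continuous and strictly convex, $E$ is a finite-dimensional subspace, and $f_2:E\to\mathbb R$ is convex. These three objects may depend on $U$.

By enlarging $E$, we may assume that $E\ne\{0\}$. Since $g$ may be discontinuous, we introduce

$$G(v)=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,g(B(v,\delta)),\qquad\Gamma_b=\{v\in S:\ v\in P_S(G(v)+b)\}.$$

If $g$ is continuous at $v$, then $v\in\Gamma_b$ means $v=P_S(g(v)+b)$. Under Condition 6,

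$$v-G(v)\subset\partial f_1(v)-\partial f_2(P_Ev)\quad\forall v\in U. \tag{3.7}$$

Indeed, let $\zeta\in G(v)$ and $d\in H$. Upper semicontinuity of directional derivatives gives $\langle v-\zeta,d\rangle\le f_1'(v;d)+f_2'(P_Ev;-P_Ed)$. The right side is the support function of the closed convex set on the right of (3.7).

Thus the points of $\Gamma_b$ are stationary on $S$ for $h_b:=h-\langle b,\cdot\rangle$, in the sense that $b\in\partial f_1(v)-\partial f_2(P_Ev)+N_S(v)$.

For a run, define $X(t)=x_n$ for $t_n\le t<t_{n+1}$.

**Lemma 3.7.** *Assume Conditions 1–5, and let $\{x_n\}$ be a bounded run with cluster set $\Omega$. Then $x_{n+1}-x_n\to0$. Every sequence of indices $m_k\to\infty$ has a subsequence along which $X_k:=X(t_{m_k}+\cdot)$ converges uniformly on $[0,1]$ to a Lipschitz curve $v:[0,1]\to\Omega$. For almost every $t$ there is $\zeta(t)\in G(v(t))$ with*

$$\zeta(t)+b-v(t)-\dot v(t)\in N_S(v(t)). \tag{3.8}$$

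*Proof.* By Theorem 3.5, $\operatorname{dist}(x_m,S)\to0$. Summing (3.5) with $p=P_Sx_m$ gives, for large $m$ and all $n\ge m$,

$$\|x_n-x_m\|\le2\operatorname{dist}(x_m,S)+\sqrt{(K+1)(t_n-t_m)}.$$

Hence $x_{n+1}-x_n\to0$, and $\|X_k(t)-X_k(s)\|\le\sqrt{(K+1)|t-s|}+o(1)$ uniformly on $[0,1]$. All the $X_k$ take values in one compact set. A subsequence therefore converges at rational times, and hence uniformly, to a continuous curve $v$ in $\Omega$.

We may also assume that $g\circ X_k\rightharpoonup\zeta$ in $L^2(0,1;H)$. By Mazur's lemma, suitable convex combinations of the tails converge to $\zeta$ almost everywhere. Thus $\zeta(t)\in G(v(t))$ and $\|\zeta(t)+b-v(t)\|\le M$ almost everywhere, where $M=\sup_n\|Fx_n\|$.

Summing (3.2) and passing to the limit gives, for $p\in S$ and $0\le s<t\le1$,

$$\|v(t)-p\|^2\le\|v(s)-p\|^2+2\int_s^t\langle\zeta+b-v,\,v-p\rangle. \tag{3.9}$$

With $p=v(s)$, this shows that $\rho=\max_{[s,t]}\|v-v(s)\|$ satisfies $\rho^2\le2M\rho(t-s)$. So $v$ is Lipschitz.

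Finally, let $s$ be a point of differentiability of $v$ and a Lebesgue point of $\zeta$. Divide (3.9) by $t-s$ and let $t\downarrow s$. Since $p\in S$ is arbitrary, this gives (3.8) at $s$. □

**Lemma 3.8.** *Assume Conditions 1–6, and let $v$ be a curve from Lemma 3.7. Then $h_b\circ v$ is nonincreasing. If $v(0)\notin\Gamma_b$, then $h_b(v(1))<h_b(v(0))$.*

*Proof.* Fix a set $U$ of the cover. For almost every $t\in(0,1)$ with $v(t)\in U$, inclusion (3.8) holds and $v$, $f_1\circ v$ and $f_2\circ P_Ev$ are differentiable at $t$.

By (3.7), $v(t)-\zeta(t)=u-w$ with $u\in\partial f_1(v(t))$ and $w\in\partial f_2(P_Ev(t))$. The function $s\mapsto f_1(v(s))-\langle u,v(s)\rangle$ has a local minimum at $t$, so $(f_1\circ v)'(t)=\langle u,\dot v(t)\rangle$. The same argument applies to $f_2$ and $w$.

Let $\nu$ be the normal vector in (3.8). Then $s\mapsto\langle\nu,v(s)\rangle$ is maximal at $t$, so $\langle\nu,\dot v(t)\rangle=0$. Consequently,

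$$(h_b\circ v)'(t)=\langle v(t)-\zeta(t)-b,\dot v(t)\rangle=-\|\dot v(t)\|^2.$$

Since $h_b\circ v$ is Lipschitz, it is nonincreasing. If its values at $0$ and $1$ agree, then $v$ is constant, and (3.8) gives $v(0)\in\Gamma_b$. □

**Lemma 3.9.** *Assume Condition 6, and let $S$ be any nonempty closed convex set. Then $\Gamma_b$ is at most countable for almost every $b\in H$.*

*Proof.* Each $U$ is a countable union of closed balls, so it suffices to treat $\Gamma_b\cap D$ for one closed ball $D\subset U$. Let $Z_b$ consist of those $v\in S\cap D$ for which some $w\in\partial f_2(P_Ev)$ satisfies

$$f_1(x)\ge f_1(v)+\langle b+w,x-v\rangle\quad\forall x\in S\cap U. \tag{3.10}$$

By (3.7), $\Gamma_b\cap D\subset Z_b$. Each $v\in Z_b$ minimizes the strictly convex function $f_1-\langle b,\cdot\rangle$ on $\{x\in S\cap U:P_Ex=P_Ev\}$. Therefore $P_E$ is injective on $Z_b$. We show that $\mathcal N=\{b:Z_b\text{ is infinite}\}$ is negligible.

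First, $\mathcal N$ is Borel. Suppose that $b_k\to b$ and $v_k\in Z_{b_k}$, with associated subgradients $w_k$. Along a subsequence, $v_k\rightharpoonup v\in S\cap D$, $P_Ev_k\to P_Ev$ and $w_k\to w\in\partial f_2(P_Ev)$. Since $f_1$ is weakly lower semicontinuous on $D$, (3.10) passes to the limit, so $v\in Z_b$. It follows that the set

$$\mathcal N_{i,j}=\{b:\ P_EZ_b\text{ contains }i\text{ points at mutual distances at least }1/j\}$$

is closed. Hence $\mathcal N=\bigcap_i\bigcup_j\mathcal N_{i,j}$ is Borel.

Next, fix $b_0\in H$ and define a convex function on $E$ by

$$\tilde f(y)=\inf\{f_1(x)-\langle b_0,x\rangle:\ x\in S\cap U,\ P_Ex=y\}.$$

Let $e\in E$ and $v\in Z_{b_0+e}$. Then (3.10) shows that $\tilde f$ is proper and $e+w\in\partial\tilde f(P_Ev)$. For fixed $e$, the vectors $P_Ev$, $w$ and $e+w$ stay bounded as $v$ ranges over $Z_{b_0+e}$.

Apply Lemma 2.5 to $\tilde f$ and $f_2$ with every $\rho\in\mathbb N$. For almost every $e\in E$, the set $P_EZ_{b_0+e}$ is finite, and hence so is $Z_{b_0+e}$. Thus $\mathcal N$ meets $b_0+E$ in a null set. □

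We can now prove the second main result.

**Theorem 3.10.** *Assume Conditions 1–6. There is a negligible set $\mathcal N\subset H$, depending only on $S$ and the data of Condition 6, with the following property. For every $b\notin\mathcal N$, every bounded run of Algorithm 1 or 2 converges strongly to a point $u^*\in S$ satisfying*

$$u^*\in P_S(G(u^*)+b).$$

*If $g$ is continuous at $u^*$, then $u^*=P_S(g(u^*)+b)$.*

*Moreover, for an arbitrary $b$ and a bounded run:*

1. *at least one cluster point lies in $\Gamma_b$;*
2. *all cluster points lie in $\Gamma_b$ if $h_b(\Gamma_b)$ has empty interior;*
3. *the run converges strongly if $\Gamma_b$ is at most countable.*

*Proof.* By Lemma 3.9, it suffices to prove (1)–(3). By Theorem 3.5, the cluster set $\Omega$ is a nonempty compact subset of $S$, and $h_b$ is uniformly continuous on the closure of the run. By Lemma 3.7, each point of $\Omega$ is the initial point of a limiting curve in $\Omega$. Lemma 3.8 therefore shows that

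$$\text{every minimizer of }h_b\text{ over }\Omega\text{ belongs to }\Gamma_b. \tag{3.11}$$

This proves (1).

**Claim 1.** *If $h_b(\Gamma_b)$ has empty interior, then $h_b(x_n)$ converges and $\Omega\subset\Gamma_b$.*

Suppose that $h_b(x_n)$ does not converge. Choose $a\notin h_b(\Gamma_b)$ and $a'$ with

$$\liminf_nh_b(x_n)<a<a'<\limsup_nh_b(x_n).$$

There are indices $m_k<n_k$ with $m_k\to\infty$ such that

$$h_b(x_{m_k})\le a,\qquad h_b(x_j)>a\ \ (m_k<j\le n_k),\qquad h_b(x_{n_k})\ge a'.$$

Pass to a subsequence along which $X_k\to v$ as in Lemma 3.7. Since $x_{m_k+1}-x_{m_k}\to0$, we have $h_b(v(0))=a$, so $v(0)\notin\Gamma_b$. By Lemma 3.8, $h_b\circ v\le a$ and $h_b(v(1))<a$.

For large $k$, it follows that $h_b\circ X_k<a'$ on $[0,1]$, whence $t_{n_k}>t_{m_k}+1$. But then $X_k(1)=x_j$ for some $m_k<j<n_k$, so $h_b(X_k(1))>a$. This contradicts $h_b(v(1))<a$.

Thus $h_b(x_n)$ converges and $h_b$ is constant on $\Omega$. Now (3.11) gives $\Omega\subset\Gamma_b$.

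**Claim 2.** *If $\Gamma_b$ is at most countable, the run converges strongly.*

Claim 1 applies, so $\Omega$ is at most countable. It is also connected, because the run is relatively compact and $x_{n+1}-x_n\to0$. Hence $\Omega$ is a single point. □

**Corollary 3.11.** *Assume Conditions 1–4. In each of the following cases, Conditions 5 and 6 hold, and so do the conclusions of Theorem 3.10.*

1. *$H=\mathbb R^d$ and $x-g(x)\in\partial f_1(x)-\partial f_2(x)$, where $f_1,f_2:\mathbb R^d\to\mathbb R$ are arbitrary convex functions.*
2. *$x-g(x)\in\partial f_1(x)-\partial f_2(P_Ex)$, where $f_1:H\to\mathbb R$ is strongly convex and Lipschitz on bounded sets, $0<\dim E<\infty$, and $f_2:E\to\mathbb R$ is convex.*
3. *$H$ is separable and $g=\nabla\varphi$ is compact, where $\varphi\in C^2(H)$.*

*Proof.* In case (2), $I-g$ is bounded on bounded sets and is the sum of a strongly monotone mapping and a compact one. Condition 6 holds with $U=H$. Case (1) reduces to case (2) on adding $\frac12\|\cdot\|^2$ to both functions.

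In case (3), Condition 5 is immediate. Put $h=\frac12\|\cdot\|^2-\varphi$ and fix $v\in H$. The operator $g'(v)$ is self-adjoint, and it is compact because it is the derivative of a compact mapping. Its spectral subspace $E$ for $(\frac12,\infty)$ is therefore finite-dimensional. Let $f_2(y)=\frac12\|g'(v)\|\|y\|^2$ and $f_1=h+f_2\circ P_E$. Then $f_1''(v)\ge\frac12I$, so $f_1$ is strictly convex on a ball about $v$. By separability, countably many such balls cover $H$. □

**Remark 3.12.**

1. One exceptional set serves all starting points, all admissible parameters and all admissible problems with solution set $S$.
2. Under the hypotheses of Lemma 3.4, the word "bounded" can be deleted from "bounded run" in the results above.
3. In case (2) of Corollary 3.11, the proof of Lemma 3.9 shows that $\mathcal N\cap E$ is null in $E$. Drawing $b$ uniformly from an arbitrarily small ball of $E$ thus gives convergence of all bounded runs with probability one.

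For self-adjoint linear mappings we can locate the exact threshold.

**Theorem 3.13.** *Let $\dim H=\infty$, and let $g=W$ be a bounded self-adjoint linear operator.*

1. *Suppose that $\max\sigma_{\rm ess}(W)<1$, that Conditions 1–4 hold and that $C$ is bounded. Then, for almost every $b$, every run converges strongly to a point $u^*=P_S(Wu^*+b)$.*
2. *Suppose that $\max\sigma_{\rm ess}(W)\ge1$. Then there are a bounded set $C$, a monotone linear mapping $A$ and parameters satisfying Conditions 1–4 such that, for almost every $b$, neither algorithm converges strongly from any starting points.*

*Proof.* (1) Choose $\kappa$ with $\max\sigma_{\rm ess}(W)<\kappa<1$. The spectral subspace $E$ of $W$ for $(\kappa,\infty)$ is finite-dimensional, and $I-W+\|W\|P_E$ is self-adjoint and strongly monotone. Apply Corollary 3.11(2) with the corresponding quadratic functions, enlarging $E$ if it is trivial. All runs are bounded by Lemma 3.4.

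(2) On the unit sphere of any closed subspace of finite codimension, the supremum of $\langle Wx,x\rangle$ is at least $1$. We can therefore choose unit vectors $e_i$, each orthogonal to $e_j$ and $We_j$ for $j<i$, such that

$$c_i:=\langle We_i,e_i\rangle-1\ge-16^{-i}.$$

The numbers $\theta_i=4^{-i}c_i+16^{-i}$ are positive and tend to zero. Discard finitely many indices, without relabelling, so that $\theta_i\le\frac14$. Define $a_i\in(0,\frac12]$ by $a_i(1-a_i)=\theta_i$.

Let $H_0$ be the closed span of the remaining $e_i$, let $P=P_{H_0}$, and set

$$C=\{x\in H_0:\|x\|\le1\},\qquad Ax=\sum_ia_i\langle x,e_i\rangle e_i.$$

Then $A$ is monotone, $\|A\|\le\frac12$ and $S=\{0\}$. Take $\mu=\frac12$, $\lambda_1=\gamma=1$, $\eta_n=0$, $\beta_n=(n+1)^{-1/2}$ and $\tau_n=\beta_n^2$. Both algorithms then have $\lambda_n=1$ for all $n$.

Suppose that a run converges strongly. By (3.2), $r_n\to0$, so the limit is $0$ by Lemma 3.3. For large $n$ we therefore have

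$$y_n=P\vartheta_n-A\vartheta_n,\qquad T_n=\{z:\langle\vartheta_n-P\vartheta_n,z\rangle\le0\},\qquad z_n=P\vartheta_n-Ay_n.$$

In particular $z_n\in H_0$, which gives $x_n-Px_n=O(\beta_n)$. Write $x^i=\langle x,e_i\rangle$. With constants independent of $i$ and $n$,

$$z_n^i=(1-\theta_i)x_n^i+O(\beta_n^2),\qquad(Wx_n)^i=(1+c_i)x_n^i+O(\beta_n).$$

Substitution in (3.1) yields

$$x_{n+1}^i-x_n^i=\beta_nb^i+(\beta_nc_i-\theta_i+\beta_n\theta_i)x_n^i+O(\beta_n^2).$$

For $16^i\le n+1<16^i+8^i$ we have $\beta_n=4^{-i}+O(8^{-i})$, so the right side equals $4^{-i}b^i+O(8^{-i})$. For large $i$, summing over these $8^i$ indices gives $2^ib^i=O(1)$.

Thus $b$ lies in the Borel linear subspace $\{b:\sup_i2^i|b^i|<\infty\}$. This subspace does not contain $\sum_ie_i/i$, so it meets each line in that direction at most once. Hence it is negligible. □

## 4. Illustrations

The examples in this section are analytical. The first two apply to every problem and choice of parameters satisfying Conditions 1–4. The last two show that certain restrictions in Theorem 3.10 are needed.

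**Example 4.1** (A nonconvex set of anchors). Let $K$ be any nonempty compact subset of a finite-dimensional subspace $E\ne\{0\}$, and let $g(x)$ be a point of $K$ nearest to $x$. When $K$ is a singleton, this is Halpern's choice. In general $g$ is discontinuous, and

$$h(x)=\tfrac12\operatorname{dist}(x,K)^2=\tfrac12\|x\|^2-f_2(P_Ex),\qquad f_2(y)=\max_{a\in K}\{\langle a,y\rangle-\tfrac12\|a\|^2\}.$$

Since $g(x)\in\partial f_2(P_Ex)$ and $g$ is bounded, Corollary 3.11(2) and Lemma 3.4 apply. For Lebesgue almost every $b\in E$, every run converges strongly.

**Example 4.2** (An integral operator). Let $H=L^2([0,1])$, $(Vx)(t)=\int_0^tx(s)\,ds$ and $g(x)=\theta V^*\sin(Vx)$, where $\theta\in\mathbb R$. This mapping is bounded and compact, and it is the gradient of the smooth function $-\theta\int_0^1\cos((Vx)(t))\,dt$.

For every $\theta$ and almost every $b$, all runs converge strongly to fixed points of $P_S(g+b)$. Since $g'(0)=\theta V^*V$ and $\|V\|=2/\pi$, the mapping $I-g$ is not monotone when $\theta>\pi^2/4$.

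In the remaining examples $C=H$ and $A=0$, so that

$$x_{n+1}=x_n-\beta_nFx_n+(1-\beta_n)(\vartheta_n-x_n). \tag{4.1}$$

**Example 4.3** (Exceptional anchors occur). Let $H=\mathbb R$, $h(x)=\max\{|x|-1,0\}$ and $b=0$. Let $Fx=0$ on $[-1,1]$ and $Fx=\operatorname{sign}x$ elsewhere. Take $\alpha=2$, $\beta_n=(n+3)^{-1/2}$, $\tau_n=\beta_n^2$, $x_0=-1$ and $x_1=0$.

If $|x_n-x_{n-1}|\ge\tau_n/2$, then $|\vartheta_n-x_n|=\tau_n$. When $|x_n|\le1$, the next step keeps the previous direction and has length $(1-\beta_n)\tau_n\ge\tau_n/2$. When $|x_n|>1$, it points towards $0$ and has length between $\tau_n$ and $1$. By induction, this description holds for all $n$.

Since $\sum_n\tau_n=\infty$, the run stays in $[-2,2]$ and crosses $[-1,1]$ infinitely often. So "almost every $b$" cannot be replaced by "every $b$".

**Example 4.4** (Condition 6 cannot be dropped). Let $H=\mathbb R^2$, let $J$ be the rotation through a right angle, and let $D$ be the closed unit disc. Put $g(x)=\frac12(x+Jx)+P_Dx$. This is a contraction plus the gradient of a convex function. Condition 5 holds, and all runs are bounded by Lemma 3.4.

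Let $\|b\|\le\frac18$ and $\tau_n\le\beta_n/8$. If $\rho=\|x_n\|\ge\frac12$, the inner product of (4.1) with $x_n/\rho$ gives

$$\|x_{n+1}\|\ge\rho+\beta_n\big(\min\{\rho,1\}-\tfrac\rho2-\tfrac14\big)\ge\tfrac12.$$

By (4.1) and Condition 4, a limit $v$ would satisfy $Fv=0$. Taking the inner product with $Jv$ then gives $\|v\|\le2\|b\|\le\frac14$. Hence, for a whole ball of anchors, no run with $\|x_1\|\ge\frac12$ converges.

## 5. Conclusions

Contractivity of the viscosity mapping serves two purposes in [25], and they can be separated. Compactness of bounded runs requires of $g$ only boundedness on bounded sets and the $(S)_+$ property of $I-g$. Convergence then follows from (3.6), or, for almost every anchor, from the difference-of-convex structure in Condition 6. For self-adjoint linear mappings and bounded feasible sets, the essential spectrum gives the exact threshold.

In the nonconvex case we prove that the limit is stationary, but not that it is a local minimizer, and we obtain no rate. The analysis also retains Condition 3, a weak form of (1.3).

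## References

[1] A. Balhag, Z. Mazgouri, H. Riahi and M. Théra, *An inertial proximal splitting algorithm for hierarchical bilevel equilibria in Hilbert spaces*, arXiv:2502.20999.

[2] J. M. Ball, *Global attractors for damped semilinear wave equations*, Discrete Contin. Dyn. Syst. **10** (2004), 31–52.

[3] M. Benaïm, J. Hofbauer and S. Sorin, *Stochastic approximations and differential inclusions*, SIAM J. Control Optim. **44** (2005), 328–348.

[4] R. I. Boţ, E. Chenchene and D. A. Hulett, *Regularized extragradient method for structured bilevel optimization in continuous and discrete time*, arXiv:2608.29181.

[5] F. E. Browder, *Fixed point theory and nonlinear problems*, Bull. Amer. Math. Soc. **9** (1983), 1–39.

[6] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim. **15** (2005), 555–572.

[7] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

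[8] R. W. Cottle and J. C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl. **75** (1992), 281–295.

[9] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math. **20** (2020), 119–154.

[10] S. V. Denisov, V. V. Semenov and L. M. Chabak, *Convergence of the modified extragradient method for variational inequalities with non-Lipschitz operators*, Cybern. Syst. Anal. **51** (2015), 757–765.

[11] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016), 513–534.

[12] G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika **17** (1970), 1–20.

[13] J. H. G. Fu, D. Pokorný and J. Rataj, *Kinematic formulas for sets defined by differences of convex functions*, Adv. Math. **311** (2017), 796–832.

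[14] B. R. Hunt, T. Sauer and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. **27** (1992), 217–238.

[15] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Mat. Metody **12** (1976), 747–756.

[16] R. Kraikaew and S. Saejung, *Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces*, J. Optim. Theory Appl. **163** (2014), 399–412.

[17] P. Latafat, A. Themelis, S. Villa and P. Patrinos, *On the convergence of proximal gradient methods for convex simple bilevel optimization*, arXiv:2305.03559.

[18] P. E. Maingé, *A hybrid extragradient-viscosity method for monotone operators and fixed point problems*, SIAM J. Control Optim. **47** (2008), 1499–1515.

[19] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

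[20] D. Pavlica and L. Zajíček, *On the directions of segments and r-dimensional balls on a convex surface*, J. Convex Anal. **14** (2007), 149–167.

[21] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[22] S. Samadi and F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, SIAM J. Optim. **35** (2025), 369–399.

[23] M. Solodov, *An explicit descent method for bilevel convex optimization*, J. Convex Anal. **14** (2007), 227–237.

[24] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl. **325** (2007), 342–352.

[25] D. V. Thong, Q. L. Dong, X. H. Li, H. V. Thang, P. V. Nghia and N. T. C. Van, *Two extragradient methods for solving variational inequalities in real Hilbert spaces*, Linear Nonlinear Anal. **7** (2021), 387–411.

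[26] H. K. Xu, *Viscosity method for hierarchical fixed point approach to variational inequalities*, Taiwanese J. Math. **14** (2010), 463–478.

[27] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, Amsterdam, 2001, pp. 473–504.
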